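\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\def\bB{{\bf B}}\def\bC{{\bf C}}\def\bG{{\bf G}}\def\bH{{\bf H}}
\def\bI{{\bf I}}\def\bP{{\bf P}}\def\bQ{{\bf Q}}\def\bS{{\bf S}}
\def\bX{{\bf X}}\def\bY{{\bf Y}}\def\ba{{\bf a}}\def\bg{{\bf g}}
\def\bn{{\bf n}}\def\bp{{\bf p}}\def\bx{{\bf x}}\def\by{{\bf y}}
\def\bz{{\bf z}}
\def\bSig{\bm{\Sigma}}\def\bPhi{\bm{\Phi}}\def\bTh{\bm{\Theta}}
\def\bGam{\bm{\Gamma}}\def\bLam{\bm{\Lambda}}
\def\HH{{\mathrm H}}\def\TT{{\mathrm T}}\def\CN{\mathcal{CN}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\Hess}{Hess}

\begin{document}
\title{Generalized Quadratic Matrix Programming Beyond KKT Points: Constant-Factor Linear Precoding With Arbitrary Input Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
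\maketitle

\begin{abstract}
This paper proves a global guarantee for generalized quadratic matrix programming (GQMP), for which the algorithm of Jin, Zheng, Chen and Xiao guarantees a Karush-Kuhn-Tucker (KKT) point. We consider any nonnegative combination of mutual informations of multiple-input multiple-output (MIMO) Gaussian channels with arbitrary inputs. Under a power constraint, a randomized algorithm solves polynomially many concave problems and returns a precoder whose expected rate is at least $0.365$ times the global optimum, up to any prescribed tolerance. A final ascent phase converges to KKT points that keep this guarantee. With $K$ ellipsoidal constraints the ratio is $1/(2+2/e+2\ln K)$. If the precoder may be randomized and the constraints hold on average, the ratio is $1/2$ for every $K$, even for the min-rate utility. These ratios do not depend on the number of antennas, streams or receivers, on the input distributions, or on the signal-to-noise ratio. The main tool is a sharp entropy inequality for complex Gaussian mixtures, which we derive from Yau's theorem. We also show that the ratio $0.89$ is NP-hard to achieve, and that every positive ratio is NP-hard once negative weights are allowed.
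\end{abstract}
\begin{IEEEkeywords}
Generalized quadratic matrix programming, approximation algorithms, MIMO, linear precoding, arbitrary input distributions, entropy inequalities.
\end{IEEEkeywords}

\section{Introduction}
An algorithm for a non-convex design problem can offer two kinds of guarantees. A local guarantee says that its output satisfies a necessary condition for optimality, such as the Karush-Kuhn-Tucker (KKT) conditions. A global guarantee compares the output with the best possible design. For NP-hard problems, the natural global guarantee is a fixed fraction of the optimum, obtained in polynomial time.

Both kinds are well developed for problems built from quadratic forms. Successive convex approximation methods reach approximate KKT points at known rates \cite{boob}. Semidefinite relaxation \cite{luo} maximizes a quadratic form over $K$ concentric ellipsoids within a factor $\mathcal{O}(\ln K)$ \cite{nrt}, and it also approximates products of linear forms \cite{yp}. In \cite{wms}, a random Gaussian beamformer was shown to come within $0.8314$ bit of the multicast capacity, for one Gaussian stream and single-antenna receivers. The algebraic methods of \cite{gp,bienstock} are global, but their cost is exponential in the number of quadratic forms.

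Linear precoding for multiple-input multiple-output (MIMO) channels with arbitrary inputs is not covered by these global results. The mutual information is a concave function of the whole matrix $\bP^\HH\bH^\HH\bH\bP$ \cite{xzd}. Replacing this matrix by its expectation forgets its rank, which limits the number of streams that a receiver can resolve. For one link, \cite{pp} determined the left singular vectors of the optimal precoder and the best singular values for given right singular vectors, and left the latter open. The iteration of \cite{xzd} is designed to reach the optimum of that problem, but we know of no polynomial bound on its running time. Jin, Zheng, Chen and Xiao \cite{jin} unified the single-user and multiuser problems under the name generalized quadratic matrix programming (GQMP). Their main result \cite[Theorems 1 and 2, Proposition 1]{jin} is an ascent algorithm whose limit points are KKT points. It bounds neither the number of iterations nor the loss in rate. To our knowledge, no polynomial-time algorithm with a constant approximation ratio was known for arbitrary inputs, even for a single link.

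\subsection{Contributions}
This paper makes three contributions.

First, we strengthen the KKT guarantee of \cite{jin} to a global one, for every nonnegative combination of mutual informations under ellipsoidal constraints (Theorem 3). With one power constraint, the approximation ratio is $e/(2e+2)>0.365$. A Gaussian random precoder achieves the ratio $1/2$ under any number of average constraints, and this extends to the min-rate utility (Proposition 1). The number of concave subproblems is explicit and does not depend on the signal-to-noise ratio (SNR).

Second, we prove the two inequalities on which the algorithm rests. Theorem 1 is a sharp lower bound on the entropy of a mixture of centered complex Gaussian vectors. Theorem 2 turns it into a convex quadratic upper bound on the mutual information. The bounds in \cite{jin} are tight at one precoder, whereas ours is tight within a factor of two on average over a Gaussian ensemble of precoders.

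Third, we show what cannot be improved. With nonnegative weights, the ratio $0.89$ is NP-hard (Proposition 2), so only the value of our constant is open. With weights of both signs, every positive ratio is NP-hard (Proposition 3). Our guarantee therefore cannot extend to the whole class of \cite{jin}. In particular, we make no global claim for secrecy rates or for rates that treat interference as noise.

Several ingredients come from earlier work. Bounding the determinant of a positive matrix field by testing it against a solution of a Monge--Amp\`ere equation is the method of Serre \cite{serre}, who used the real equation. A Monge--Amp\`ere equation is also used for Kakeya-type inequalities in \cite{kakeya}. The matrix field in Theorem 1 is a Stein kernel, and other entropy bounds through Stein kernels appear in \cite{lnp}. Conditioning on an auxiliary observation is the basic step in submodular sensor selection \cite{kg}, and the linearization of $\ln\det$ is familiar from weighted mean square error methods \cite{shi}. Our update is follow-the-regularized-leader with a barrier \cite{ahr}, and the final rescaling follows \cite{nrt}.

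\subsection{Notations}
Vectors and matrices are written in boldface. We write $(\cdot)^\TT$ and $(\cdot)^\HH$ for the transpose and conjugate transpose, $\otimes$ for the Kronecker product, $\vc(\cdot)$ for column stacking, $\succeq$ for the semidefinite order, and $[a]^+=\max(a,0)$. The circularly symmetric Gaussian law with covariance $\bSig$ is $\CN(\bm0,\bSig)$. Mutual information $\mathcal{I}$ and differential entropy $h$ are measured in nats. For a smooth real function $\psi$ on $\mathbb{C}^m$, $\Hess\psi$ is the Hermitian matrix with entries $\partial^2\psi/\partial\bar z_i\partial z_j$.

Section II states the problem, the algorithm and its guarantees. Section III describes a cognitive radio network. Section IV applies the results to it and discusses their limits, and Section V concludes. The proofs are in the appendices.

\section{Generalized Quadratic Matrix Programming With Nonnegative Weights}
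A \emph{link} consists of a complex matrix $\bH$ with $n$ columns and at most $N$ rows, and a random input $\bx\in\mathbb{C}^r$ with $E\|\bx\|^2<\infty$. Its rate under a precoder $\bP\in\mathbb{C}^{n\times r}$ is
\begin{equation}
\varphi(\bP)=\mathcal{I}(\bx;\bH\bP\bx+\bn),
\end{equation}
where $\bn\sim\CN(\bm0,\bI)$ is independent of $\bx$. Put $d=nr$ and $\bp=\vc(\bP)\in\mathbb{C}^d$. Given $L$ links and weights $\alpha_\ell\ge0$ that sum to one, we study
\begin{equation}\label{P}
\begin{aligned}
f^\star=\;&\underset{\bP}{\mathrm{maximize}} && f(\bP)=\sum_{\ell=1}^L\alpha_\ell\varphi_\ell(\bP)\\
&\mathrm{subject\;to} && \bp^\HH\bTh_k\bp\le1,\quad k=1,\dots,K,
\end{aligned}
\end{equation}
where $\bTh_k\succeq\bm0$ and $\sum_k\bTh_k\succ\bm0$. Three properties of this problem will be used.
\begin{enumerate}
\item Each $\varphi_\ell$ is a concave, matrix nondecreasing function of $\bP^\HH\bH_\ell^\HH\bH_\ell\bP$ \cite{xzd}. Thus \eqref{P} is a GQMP problem in the sense of \cite{jin}.
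\item Mutual information is concave in the SNR and vanishes at zero SNR \cite{gsv}. Hence
\begin{equation}\label{scale}
f(\sqrt s\,\bP)\le s f(\bP),\qquad s\ge1 .
\end{equation}
\item The KKT conditions imply no approximation ratio. Take one scalar Gaussian input of unit variance, $\bH=\mathrm{diag}(1,\delta)$ with $\delta$ small, and the constraint $\|\bp\|\le1$. Then $\bp=(0,1)^\TT$ is a KKT point and a fixed point of the algorithm in \cite{jin}. Its rate is $\ln(1+\delta^2)$, while $f^\star=\ln2$.
\end{enumerate}

We also consider random precoders that are known to the receivers, as in \cite{wms}. Define
\begin{equation}
\mathcal{S}=\{\bSig\succeq\bm0:\tr(\bTh_k\bSig)\le1,\ k=1,\dots,K\},\qquad
R(\bSig)=E_{\bp\sim\CN(\bm0,\bSig)}f(\bP).
\end{equation}
A Gaussian precoder with covariance $\bSig\in\mathcal{S}$ meets every constraint on average and has the ergodic rate $R(\bSig)$.

\subsection{Motivation}
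\subsubsection{Single-user MIMO Gaussian channels}
The choice $L=K=1$ and $\bTh_1=\bI/\gamma$ gives the maximization of mutual information under $\tr(\bP^\HH\bP)\le\gamma$. This is the problem of \cite{pp,xzd} and the first example in \cite{jin}.

\subsubsection{Several receivers or subcarriers}
For $L>1$, one precoder serves several receivers, subcarriers or channel states, and $f$ is their weighted rate. The links may have different input distributions.

\subsubsection{Per-antenna and interference limits}
A constraint $\tr(\bP^\HH\bQ\bP)\le\gamma$ with $\bQ\succeq\bm0$ corresponds to $\bTh_k=(\bI\otimes\bQ)/\gamma$.

\subsection{Algorithm Design}
The algorithm searches over covariances $\bSig\in\mathcal{S}$. At each $\bSig$ it needs a quadratic function that lies above $f$ everywhere and whose mean under $\CN(\bm0,\bSig)$ is comparable to $R(\bSig)$. We obtain it from the following entropy inequality.

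\begin{theorem}
Let $\bS$ be a random positive definite $m\times m$ Hermitian matrix with $E\tr\bS<\infty$ and $E\ln\det\bS>-\infty$. Given $\bS$, let $\bz\sim\CN(\bm0,\bS)$, and put $\bGam(\bz)=E[\bS\,|\,\bz]$. Then
\begin{equation}\label{ent}
E\ln\det\bGam(\bz)\le h(\bz)-m\ln(\pi e).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

Equality holds in \eqref{ent} when $\bS$ is deterministic. The elementary bound $h(\bz)\ge h(\bz|\bS)$ gives only the smaller left side $E\ln\det\bS$, which is zero in our application.

Now fix a link and a matrix $\bSig\succeq\bm0$. Partition $\bSig$ into $n\times n$ blocks $\bSig_{[ij]}$, $1\le i,j\le r$. Draw $\bp\sim\CN(\bm0,\bSig)$, $\bx$ and $\bn$ independently, and let $\by=\bH\bP\bx+\bn$. From the pair $(\bP,\by)$ form the matrices
\begin{equation}\label{B}
\begin{aligned}
\bPhi&=E\big[(\bx-\hat\bx)(\bx-\hat\bx)^\HH\,\big|\,\bP,\by\big],\qquad \hat\bx=E[\bx\,|\,\bP,\by],\\
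\bC&=\bI+\bH\Big(\sum_{i,j}\Phi_{ij}\bSig_{[ij]}\Big)\bH^\HH,\\
\bB&=\bPhi^\TT\otimes\big(\bH^\HH\bC^{-1}\bH\big).
\end{aligned}
\end{equation}
Since $\bm0\preceq\bB\preceq\bPhi^\TT\otimes\bH^\HH\bH$, the mean $\bar\bB=E\bB$ is finite and positive semidefinite.

\begin{theorem}
Let $\bar\varphi=E\varphi(\bP)$. The matrices in \eqref{B} satisfy
\begin{equation}\label{trB}
\tr(\bB\bSig)\le\min\{N,\ln\det\bC\},\qquad E\ln\det\bC\le\bar\varphi .
\end{equation}
Moreover, for every $\bX\in\mathbb{C}^{n\times r}$,
\begin{equation}\label{UB}
\varphi(\bX)\le2\bar\varphi+\vc(\bX)^\HH\bar\bB\vc(\bX)-\tr(\bar\bB\bSig).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

Averaging \eqref{UB} over $\bX$ shows that, for every input distribution, a Gaussian precoder achieves at least half the rate of any random precoder with the same second moments. The bound also gives a search direction. If $2R(\bSig)<f^\star$, then the weighted sum of the matrices $\bar\bB$ has a positive inner product with $\bp^\star\bp^{\star\HH}-\bSig$, where $\bP^\star$ solves \eqref{P}. Algorithm 1 follows sampled versions of these directions.

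\begin{algorithm}[ht]
\caption{Global GQMP algorithm}
\begin{enumerate}
\item Initialization: given $0<\epsilon\le1/5$, set $\eta=\epsilon/N$ and $T=\lceil dN\epsilon^{-2}\ln(1/\epsilon)\rceil$.
\item Concave maximization: for $t=1,\dots,T$,
\begin{enumerate}
\item find $\bSig_t\in\mathcal{S}$ that maximizes, to within $\epsilon^2/2$,
\[
\Psi_t(\bSig)=\ln\det\bSig+\eta\sum_{\tau<t}\tr(\bB_\tau\bSig);
\]
\item draw $\bp_t\sim\CN(\bm0,\bSig_t)$ and, independently, a link $\ell$ with probability $\alpha_\ell$. Simulate one output of this link under $\bP_t$, and compute $\bB_t$ from \eqref{B} with $\bSig=\bSig_t$.
\end{enumerate}
\item Random precoder: let $\hat\bSig$ be a uniformly chosen member of $\bSig_1,\dots,\bSig_T$.
\item Fixed precoder: put $s_t=\max\{1,\max_k\bp_t^\HH\bTh_k\bp_t\}$ and $\hat\bP_t=\bP_t/\sqrt{s_t}$. Estimate all $f(\hat\bP_t)$ so that the largest absolute error has mean at most $\epsilon/4$. Let $\hat\bP$ be the candidate with the largest estimate.
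\item Local ascent: apply gradient projection with the Armijo rule to \eqref{P}, starting from $\hat\bP$.
\end{enumerate}
\end{algorithm}

Our main result is the following.

\begin{theorem}
Let $\kappa=1+1/e+\ln K$. For arbitrary inputs with finite second moments, Algorithm 1 has these properties.
\begin{enumerate}
\item[(a)] The covariance $\hat\bSig$ lies in $\mathcal{S}$, and
\begin{equation}\label{maina}
E\,R(\hat\bSig)\ge\frac{1-3\epsilon}{2}\,f^\star-\frac\epsilon2 .
\end{equation}
\item[(b)] The precoder $\hat\bP$ is feasible for \eqref{P}, and
\begin{equation}\label{mainb}
E\,f(\hat\bP)\ge\frac{1-5\epsilon}{2\kappa}\,f^\star-\epsilon .
\end{equation}
\item[(c)] If $f$ is continuously differentiable, as it is for finite-alphabet and Gaussian inputs, then every limit point of step 5 is a KKT point of \eqref{P} with value at least $f(\hat\bP)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
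See Appendix A.
\end{IEEEproof}

We next count the operations in steps 1--4, in real arithmetic with exact sampling. Step 2a is a determinant maximization in $d^2$ real variables with $K$ linear constraints, which interior-point methods solve in polynomial time \cite{vbw}. Suppose that every input takes at most $M$ values. Then a posterior distribution, its covariance and its entropy are sums of $M$ terms. For comparison, the formula for the objective in \cite{jin} has $M^2$ terms.

For step 4, draw a link and an output, and subtract the posterior entropy of the input from its prior entropy. This is an unbiased sample of $f(\hat\bP_t)$ with values in $[-\ln M,\ln M]$. By Hoeffding's lemma, the largest absolute error among $T$ averages of $\nu$ samples has mean at most $\ln M\sqrt{2\ln(2T)/\nu}$. Hence $\nu=\lceil32\epsilon^{-2}(\ln M)^2\ln(2T)\rceil$ samples per candidate suffice. The total cost is polynomial in $n,r,N,K,L,M$, $1/\epsilon$ and the encoding length of the data. For Gaussian inputs, $\bPhi$ and $f$ have closed forms, and $M$ drops out. The bounds \eqref{maina} and \eqref{mainb} hold before step 5 begins.

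\subsection{Non-smooth Generalization}
Let $f_1,\dots,f_J$ be functions of the form in \eqref{P}, with Gaussian averages $R_1,\dots,R_J$. Let $f^\star_{\min}$ be the maximum of the min-rate utility $\min_jf_j(\bP)$ under the constraints of \eqref{P}. We change only step 2b. It now begins by estimating all $R_j(\bSig_t)$, so that the largest absolute error has mean at most $\epsilon/4$. The sampling method above does this if the precoder is sampled too. The step then picks the index $j_t$ with the smallest estimate and proceeds with fresh randomness, using the links and weights of $f_{j_t}$.

\begin{proposition}
The modified steps 1--3 return $\hat\bSig\in\mathcal{S}$ with
\begin{equation}
E\min_{1\le j\le J}R_j(\hat\bSig)\ge\frac{1-3\epsilon}{2}\,f^\star_{\min}-\epsilon .
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\section{System Model and Problem Formulation}
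Consider the underlay cognitive radio network of \cite{jin} without its eavesdroppers. A secondary transmitter sends $\bP\bx$, with $\bx$ drawn from a finite alphabet, to $J$ secondary receivers. Receiver $j$ observes
\begin{equation}
\by_j=\bH_j\bP\bx+\bn_j
\end{equation}
and knows $\bH_j$. The transmitter knows only the distribution of $\bH_j$. We assume that it can sample this distribution and that $E\|\bH_j\|^2<\infty$, which includes the Kronecker model of \cite{jin}. The transmit power and the average interference at $K-1$ primary receivers are limited by $\tr(\bP^\HH\bQ_k\bP)\le\gamma_k$, where $\bQ_1=\bI$ and $\bQ_k\succeq\bm0$. The ergodic rate of receiver $j$ is
\begin{equation}\label{erg}
f_j(\bP)=\mathcal{I}(\bx;\by_j\,|\,\bH_j).
\end{equation}
The design objective is either a weighted average of these rates or the multicast rate $\min_jf_j(\bP)$.

\section{Precoding Design by Generalized Quadratic Matrix Programming}
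\subsection{Weighted-Rate and Multicast Scenarios}
Each rate \eqref{erg} is an average over links indexed by the channel realization. Steps 1--4 and their analysis use the weights only to draw a link and to take expectations, so they apply unchanged. The gradient formula of \cite{pv} and dominated convergence show that $f_j$ is continuously differentiable.

For the weighted rate, Theorem 3 therefore gives KKT points with the ratio $1/(2\kappa)$, up to the tolerance. This ratio exceeds $0.365$ with no primary receiver and $0.242$ with one. For the multicast rate, Proposition 1 gives a random precoder with the ratio $1/2$, for any number of secondary and primary receivers. Both statements concern the exact ergodic rates, so the closed-form approximation used in \cite{jin} is not needed.

\subsection{Discussions}
The ratio in Theorem 3 cannot be brought close to one. This follows from the hardness of the $2\to1$ operator norm \cite{brs,eno}.

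\begin{proposition}
It is NP-hard to approximate $f^\star$ in \eqref{P} within the ratio $0.89$, even when $K=r=N=1$, the input is Gaussian and $f^\star\le\ln5$.
\end{proposition}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

The assumption on the signs of the weights cannot be dropped either.

\begin{proposition}
Allow weights $\alpha_\ell\in[-2,2]$ in \eqref{P}. It is NP-hard to distinguish $f^\star=0$ from $f^\star\ge(2n)^{-10}$, even when $K=r=1$, $L=\mathcal{O}(n^2)$ and the input is Gaussian.
\end{proposition}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm with running time polynomial in the problem size and $1/\epsilon$ satisfies a bound like \eqref{mainb}, with any positive ratio, for all signed weights.

\section{Conclusion}
We have shown that GQMP problems formed from nonnegative combinations of mutual informations can be solved within a universal constant of the global optimum under a power constraint, for all input distributions and all SNRs, while retaining convergence to KKT points. Further constraints cost a logarithmic factor for a fixed precoder and nothing for a random one. The best ratio achievable in polynomial time under one power constraint remains open. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it lies between $0.365$ and $0.89$.

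\section*{Appendix A\\ Proofs of Theorems 1--3}
We regard $\mathbb{C}^m$ as the standard affine chart of the projective space $\mathbb{CP}^m$. In this chart, the Fubini--Study metric has the potential $\ln(1+\|\bz\|^2)$, and its normalized volume has the density
\[
q_0(\bz)=\frac{m!}{\pi^m}\det\Hess\ln(1+\|\bz\|^2)=\frac{m!}{\pi^m}(1+\|\bz\|^2)^{-m-1}.
\]
We use the following special case of Yau's solution of the Calabi conjecture \cite{yau}.

\emph{Yau's theorem on $\mathbb{CP}^m$.} Let $u$ be a smooth real function on $\mathbb{CP}^m$ such that $q=e^uq_0$ is a probability density. Then there is a smooth real function $v$ on $\mathbb{CP}^m$ such that $\psi(\bz)=\ln(1+\|\bz\|^2)+v(\bz)$ satisfies
\begin{equation}\label{MA}
\Hess\psi\succ\bm0,\qquad\det\Hess\psi=\frac{\pi^m}{m!}\,q\qquad\text{on }\mathbb{C}^m .
\end{equation}
Since $v$ is smooth on a compact manifold, it is bounded, and so are its first and second derivatives in the chart.

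\begin{IEEEproof}[Proof of Theorem 1]
The entropy $h(\bz)$ is finite, because it lies between $E\ln\det(\pi e\bS)$ and $\ln\det(\pi eE\bS)$. The function $\ln\det\bGam(\bz)$ is integrable, because it lies between $E[\ln\det\bS\,|\,\bz]$ and $\tr\bGam(\bz)$. Fix $q$ and $\psi$ as in \eqref{MA}.

\emph{Step 1: a trace bound.} For a fixed vector $\bz$, the function $\zeta\mapsto\psi(\zeta\bz)$ is subharmonic on $\mathbb{C}$. Its circular mean
\[
\mu_{\bz}(s)=\frac1{2\pi}\int_0^{2\pi}\psi(e^{s/2+i\theta}\bz)\,d\theta
\]
is therefore convex in $s$. Also $\mu_{\bz}(s)\le\ln(1+e^s\|\bz\|^2)+\sup v\le s+\mathcal{O}(1)$ as $s\to\infty$. These two facts force $\mu_{\bz}'(0)\le1$.

Given $\bS$, the law of $\bz$ is circularly symmetric, so $E[\psi(e^{s/2}\bz)\,|\,\bS]=E[\mu_{\bz}(s)\,|\,\bS]$. Differentiate at $s=0$ and use the Gaussian integration by parts formula $E[z_jF\,|\,\bS]=\sum_kS_{jk}E[\partial F/\partial\bar z_k\,|\,\bS]$. This gives
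\[
1\ge\mathrm{Re}\,E\Big[\sum_jz_j\frac{\partial\psi}{\partial z_j}(\bz)\,\Big|\,\bS\Big]=E\big[\tr(\bS\Hess\psi(\bz))\,\big|\,\bS\big].
\]
Taking expectations and then conditioning on $\bz$, we obtain
\begin{equation}\label{trace}
E\tr\big(\bGam(\bz)\Hess\psi(\bz)\big)\le1 .
\end{equation}

\emph{Step 2: from the trace to the determinant.} The matrix $m\bGam\Hess\psi$ has positive eigenvalues, and $\lambda\ge1+\ln\lambda$. Hence \eqref{trace} gives $E\ln\det(m\bGam\Hess\psi)\le0$. By \eqref{MA}, this reads
\begin{equation}\label{cross}
E\ln\det\bGam(\bz)\le-E\ln q(\bz)-m\ln\pi+\ln\frac{m!}{m^m}.
\end{equation}

\emph{Step 3: the choice of $q$.} The relative entropy of the law of $\bz$ with respect to $q_0$ is $-h(\bz)-E\ln q_0(\bz)$, which is finite. By the Donsker--Varadhan formula \cite[Lemma 1.4.3]{de}, it equals the supremum of $Eu(\bz)-\ln\int e^uq_0$ over continuous functions $u$ on $\mathbb{CP}^m$. Smooth functions are uniformly dense, and adding a constant to $u$ makes $\int e^uq_0=1$. So the infimum of $-E\ln q(\bz)$ over the admissible densities $q$ is $h(\bz)$. With $m!\le e\sqrt m\,(m/e)^m$, inequality \eqref{cross} yields
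\begin{equation}\label{almost}
E\ln\det\bGam(\bz)\le h(\bz)-m\ln(\pi e)+1+\tfrac12\ln m .
\end{equation}

\emph{Step 4: removing the error term.} Take $c$ independent copies $(\bS_i,\bz_i)$. Apply \eqref{almost} in dimension $cm$ to the block diagonal matrix with blocks $\bS_i$ and the stacked vector $(\bz_1,\dots,\bz_c)$. By independence, the conditional mean of this matrix has blocks $\bGam(\bz_i)$, and the entropies add. Thus
\[
c\,\big[E\ln\det\bGam(\bz)-h(\bz)+m\ln(\pi e)\big]\le1+\tfrac12\ln(cm).
\]
Dividing by $c$ and letting $c\to\infty$ proves \eqref{ent}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem 2]
For every $\bX$, the definition of $\bB$ gives
\begin{equation}\label{quad}
\vc(\bX)^\HH\bB\vc(\bX)=\tr\big(\bC^{-1}\bH\bX\bPhi\bX^\HH\bH^\HH\big).
\end{equation}
Keep $\bPhi$ fixed and average over $\vc(\bX)\sim\CN(\bm0,\bSig)$. The mean of $\bH\bX\bPhi\bX^\HH\bH^\HH$ is $\bC-\bI$, so
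\begin{equation}\label{trid}
\tr(\bB\bSig)=\tr(\bI-\bC^{-1}).
\end{equation}
Since $1-1/\lambda\le\min\{1,\ln\lambda\}$, the first inequality in \eqref{trB} follows.

For the second, we apply Theorem 1 to the precoder and the output together. Write $\bp=\bSig^{1/2}\bg$ with $\bg\sim\CN(\bm0,\bI)$, and put $\bG_{\bx}=(\bx^\TT\otimes\bH)\bSig^{1/2}$. Then $\by=\bG_{\bx}\bg+\bn$. Given $\bx$, the vector $\bz=(\bg,\by)$ is centered circular Gaussian with covariance
\[
\bS=\begin{bmatrix}\bI&\bG_{\bx}^\HH\\ \bG_{\bx}&\bI+\bG_{\bx}\bG_{\bx}^\HH\end{bmatrix}.
\]
Here $\det\bS=1$ and $E\tr\bS<\infty$, so Theorem 1 applies. The posterior of $\bx$ given $\bz$ is its posterior given $(\bP,\by)$, and $\bG_{\bx}$ is linear in $\bx$. The Schur complement of the upper left block of $\bGam(\bz)$ is therefore
\[
\bI+E[\bG_{\bx}\bG_{\bx}^\HH\,|\,\bz]-\bG_{\hat\bx}\bG_{\hat\bx}^\HH=\bI+E[\bG_{\bx-\hat\bx}\bG_{\bx-\hat\bx}^\HH\,|\,\bz]=\bC .
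\]
Thus $\det\bGam(\bz)=\det\bC$. If $m$ is the dimension of $\bz$, then
\[
h(\bz)-m\ln(\pi e)=h(\by|\bg)-h(\bn)=\mathcal{I}(\bx;\by|\bg)=\bar\varphi .
\]
So \eqref{ent} becomes $E\ln\det\bC\le\bar\varphi$.

To prove \eqref{UB}, let $\by'=\bH\bX\bx+\bn'$, with the same input and independent noise. Since $\bP$ is independent of $\bx$, we have $\mathcal{I}(\bx;\bP,\by)=\bar\varphi$. Given $(\bP,\by)$, the covariance of $\by'$ is $\bC'=\bI+\bH\bX\bPhi\bX^\HH\bH^\HH$. The chain rule and the Gaussian maximum entropy bound give
\[
\varphi(\bX)\le\mathcal{I}(\bx;\bP,\by)+\mathcal{I}(\bx;\by'\,|\,\bP,\by)\le\bar\varphi+E\ln\det\bC' .
\]
By the concavity of $\ln\det$, together with \eqref{quad} and \eqref{trid},
\[
\ln\det\bC'\le\ln\det\bC+\tr\big(\bC^{-1}(\bC'-\bC)\big)=\ln\det\bC+\vc(\bX)^\HH\bB\vc(\bX)-\tr(\bB\bSig).
\]
Taking expectations and using \eqref{trB} proves \eqref{UB}.
\end{IEEEproof}

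\begin{IEEEproof}[Proof of Theorem 3]
\emph{Part (a).} Let $\bP^\star$ solve \eqref{P}. Put $a_t=\bp^{\star\HH}\bB_t\bp^\star$ and $b_t=\tr(\bB_t\bSig_t)$. Let $\bar a$, $\bar b$ and $\bar R$ be the averages over $t=1,\dots,T$ of $Ea_t$, $Eb_t$ and $ER(\bSig_t)$. Then $\bar R=ER(\hat\bSig)$. Condition on the history before step 2b, apply Theorem 2 to each link, and sum with the weights $\alpha_\ell$. After averaging, we get
\begin{equation}\label{avg}
f^\star\le2\bar R+\bar a-\bar b,\qquad\bar b\le\bar R .
\end{equation}
Also $0\le b_t\le N$ always. It remains to compare $\bar a$ with $\bar b$.

The set $\mathcal{S}$ is compact, convex and contains a positive definite matrix. For $t=1,\dots,T+1$, let $V_t$ be the maximum of $\Psi_t$ on $\mathcal{S}$, attained at $\bLam_t\succ\bm0$. Define
\[
D(\bSig,\bLam)=\tr(\bLam^{-1}\bSig)-d-\ln\det(\bLam^{-1}\bSig).
\]
The difference between $\Psi_t$ and its tangent at $\bLam_t$ is exactly $-D(\cdot,\bLam_t)$. First-order optimality therefore gives
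\begin{equation}\label{breg}
\Psi_t(\bSig)\le V_t-D(\bSig,\bLam_t)\qquad\text{for all positive definite }\bSig\in\mathcal{S}.
\end{equation}
In particular $D(\bSig_t,\bLam_t)\le\epsilon^2/2$. The function $\lambda-1-\ln\lambda$ is nonnegative, and it is at least $(1-\lambda)^2/2$ on $(0,1]$. Hence $\bSig_t\succeq(1-\epsilon)\bLam_t$. The positive semidefinite matrix $\bQ=\eta\bLam_t^{1/2}\bB_t\bLam_t^{1/2}$ thus satisfies
\[
\tr\bQ\le\frac{\eta b_t}{1-\epsilon}\le\frac\epsilon{1-\epsilon}<1 .
\]
Add $\eta\tr(\bB_t\bSig)$ to \eqref{breg} and substitute $\bY=\bLam_t^{-1/2}\bSig\bLam_t^{-1/2}$. Then
\begin{equation}\label{step}
V_{t+1}-V_t\le\sup_{\bY\succ\bm0}\big[d+\ln\det\bY-\tr((\bI-\bQ)\bY)\big]
=-\ln\det(\bI-\bQ)\le\frac{\tr\bQ}{1-\tr\bQ}\le\frac{\eta b_t}{1-2\epsilon}.
\end{equation}
In the other direction, evaluate $\Psi_{T+1}$ at $(1-\epsilon)\bp^\star\bp^{\star\HH}+\epsilon\bLam_1\in\mathcal{S}$. Since $\bB_t\succeq\bm0$ and $V_1=\ln\det\bLam_1$,
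\begin{equation}\label{low}
V_{T+1}\ge V_1-d\ln(1/\epsilon)+\eta(1-\epsilon)\sum_ta_t .
\end{equation}
Put $\beta=(1-\epsilon)(1-2\epsilon)$. The choice of $T$ gives $d\ln(1/\epsilon)/(\eta T)\le\epsilon$, so \eqref{step} and \eqref{low} imply $\beta\bar a\le\bar b+\epsilon$. With \eqref{avg},
\[
\beta f^\star\le2\beta\bar R+(1-\beta)\bar b+\epsilon\le2\bar R+\epsilon .
\]
As $\beta\ge1-3\epsilon$, this proves \eqref{maina}.

\emph{Part (b).} Every $\hat\bP_t$ is feasible, so $F=\max_tf(\hat\bP_t)$ lies in $[0,f^\star]$. By \eqref{scale}, $f(\bP_t)\le s_tF$.

Let $E_t$ denote expectation given the history before $\bp_t$ is drawn. Under this conditioning, $\bp_t^\HH\bTh_k\bp_t$ is distributed as $\sum_i\lambda_iW_i$. Here the $W_i$ are exponential with mean one, $\lambda_i\ge0$, and $\sum_i\lambda_i=\tr(\bTh_k\bSig_t)\le1$. For any nonnegative convex function $\chi$ with $\chi(0)=0$, Jensen's inequality gives $E_t\chi(\bp_t^\HH\bTh_k\bp_t)\le E\chi(W_1)$.

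Put $c=1+\ln K$ and $\xi_t=[s_t-c]^+=\max_k[\bp_t^\HH\bTh_k\bp_t-c]^+$. Take $\chi(w)=[w-c]^+$ and then its square, and sum over $k$. This gives
\[
E_t\xi_t\le Ke^{-c}=1/e,\qquad E_t\xi_t^2\le2Ke^{-c}<1 .
\]
The martingale sum $\Delta=\sum_t(\xi_t-E_t\xi_t)$ thus has $E\Delta^2\le T$, and $\sum_ts_t\le\kappa T+|\Delta|$. Consequently
\[
\sum_tf(\bP_t)\le\kappa TF+f^\star|\Delta| .
\]
The left side has mean $T\bar R$, and $T\ge\epsilon^{-2}$. Using part (a), we obtain
\[
\kappa\,EF\ge\bar R-\epsilon f^\star\ge\frac{1-5\epsilon}2f^\star-\frac\epsilon2 .
\]
Selecting by estimates loses at most twice the largest error, so $Ef(\hat\bP)\ge EF-\epsilon/2$. Since $\kappa\ge1$, \eqref{mainb} follows.

\emph{Part (c).} For a continuously differentiable objective on a compact convex set, gradient projection with the Armijo rule never decreases the objective, and all its limit points are stationary \cite[Sec. 2.3]{bertsekas}. The constraints of \eqref{P} are convex and hold strictly at $\bP=\bm0$. By Slater's condition, every stationary point is a KKT point.
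\end{IEEEproof}

\section*{Appendix B\\ Proofs of Propositions 1--3}
\begin{IEEEproof}[Proof of Proposition 1]
Let $\bP^\star$ attain $f^\star_{\min}$. Then $f^\star_{\min}\le f_{j_t}(\bP^\star)$ for every $t$. Include $j_t$ in the history, and redefine $\bar R$ as the average of $ER_{j_t}(\bSig_t)$. Theorem 2 gives \eqref{avg} with $f^\star_{\min}$ in place of $f^\star$. Inequalities \eqref{step} and \eqref{low} use only $\bB_t\succeq\bm0$, $b_t\le N$ and the feasibility of $\bP^\star$. Hence $2\bar R\ge(1-3\epsilon)f^\star_{\min}-\epsilon$. Finally, $R_{j_t}(\bSig_t)$ exceeds $\min_jR_j(\bSig_t)$ by at most twice the largest estimation error. Therefore $E\min_jR_j(\hat\bSig)\ge\bar R-\epsilon/2$, which gives the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition 2]
We use the gap form of the hardness of the complex $2\to1$ norm \cite[Theorems 1.5 and 1.6 with $q=1$]{eno}; see also \cite{brs}. Fix $\delta>0$. The input consists of $\ba_1,\dots,\ba_L\in\mathbb{C}^n$ with $\frac1L\sum_\ell|\ba_\ell^\HH\bp|^2\le\|\bp\|^2/n$ for all $\bp$. It is NP-hard to decide whether
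\[
\max_{\|\bp\|^2\le n}\ \frac1L\sum_\ell|\ba_\ell^\HH\bp|
\]
equals $1$ or is at most $\sqrt\pi/2+\delta$.

Take $\bH_\ell=2\ba_\ell^\HH$, a standard scalar Gaussian input, equal weights and $\bTh_1=\bI/n$. Then $f(\bp)=\frac1L\sum_\ell\ln(1+4|\ba_\ell^\HH\bp|^2)$, and $f^\star\le\ln5$ by Jensen's inequality. In the first case, equality in the Cauchy--Schwarz inequality forces $|\ba_\ell^\HH\bp|=1$ for all $\ell$ at the maximizer, so $f^\star=\ln5$. In the second case, the elementary bound $\ln(1+w^2)\le0.805\,w$ for $w\ge0$ gives $f^\star\le1.61(\sqrt\pi/2+\delta)$. For $\delta=10^{-3}$, this is less than $0.888\ln5$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition 3]
We reduce from the clique problem. Let a graph have $n$ vertices, edge set $\mathcal{E}$ and clique number $\omega$, and let $2\le k\le n$. For $\|\bp\|\le1$, write $w_i=|p_i|^2$ and $\sigma=\sum_iw_i$. Put $\delta=1/(16n^4)$ and
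\[
\rho(w)=2\ln(1+\delta w)-\ln(1+2\delta w)=\ln\Big(1+\frac{\delta^2w^2}{1+2\delta w}\Big).
\]
From $a/(1+a)\le\ln(1+a)\le a$ we get $\delta^2w^2/(1+\delta w)^2\le\rho(w)\le\delta^2w^2$. Hence $|\rho(w)-\delta^2w^2|\le2\delta^3w^2$ on $[0,1]$. Define
\[
f(\bp)=\sum_{\{i,j\}\in\mathcal{E}}\big[\rho(w_i+w_j)-\rho(w_i)-\rho(w_j)\big]-\theta\rho(\sigma),\qquad\theta=1-\frac1{2(k-1)}-\frac1{2k}.
\]
After each $\rho$ is expanded into its two terms, every logarithm is the rate of a diagonal channel with a scalar Gaussian input. There are $3|\mathcal{E}|+1\le2n^2$ occurrences of $\rho$, each with argument at most $\sigma$. Therefore
\[
\Big|f(\bp)-\delta^2\Big(2\sum_{\{i,j\}\in\mathcal{E}}w_iw_j-\theta\sigma^2\Big)\Big|\le4n^2\delta^3\sigma^2=\frac{\delta^2\sigma^2}{4n^2}.
\]
By the Motzkin--Straus theorem \cite{ms}, the maximum of $2\sum_{\mathcal{E}}w_iw_j$ for a given $\sigma$ is $(1-1/\omega)\sigma^2$. If $\omega\ge k$, then $1-1/\omega-\theta\ge1/(2n^2)$, and $f^\star\ge\delta^2/(4n^2)=(2n)^{-10}$. If $\omega<k$, then $1-1/\omega-\theta\le-1/(2n^2)$, and $f^\star=f(\bm0)=0$.
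\end{IEEEproof}

\end{document}
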